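# Edge lengths in Kamada–Kawai ground states: sharp worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** The Kamada–Kawai energy is commonly credited with producing graph drawings whose edges have similar lengths. We determine how far this holds in the worst case when the energy is minimized exactly, with no bounding frame. In the first part of the paper, we show that a locally optimal drawing in $\mathbb R^2$ of a connected graph with $n$ vertices has all its edge lengths between $1/(n-1)$ and $2\sqrt n$ times the ideal length. We also show that its diameter is at most $2\sqrt2$ times that of the graph, which removes the doubly logarithmic factor from a bound of Demaine et al. In the second part, we construct, for all large $n$, a tree plus one edge whose global minima all attain both edge-length bounds up to constant factors. The worst maximum-to-minimum edge-length ratio is therefore of order $n^{3/2}$. For maximum degree at most $k$, with $3\le k<n$, the order is $n^{3/2}(\ln k/\ln n)^2$.

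**Keywords** Graph drawing · Kamada–Kawai energy · Edge-length ratio · Multidimensional scaling · Electrical flows · Stochastic continuation

## 1 Introduction

### 1.1 Background

Kamada and Kawai [8] proposed to draw a graph by minimizing the sum of the squared relative errors between Euclidean and graph distances. Experiments indicate that the resulting drawings have well-balanced edges [3]. This is one reason why Robini and Reissman [10] chose this energy to test stochastic continuation (SC), their extension of simulated annealing.

Their measurements raise a question. On three of their five graphs, optimally tuned annealing reached a lower energy than the Kamada–Kawai algorithm, yet gave a larger ratio of longest to shortest edge. They considered the possibility that the energy does not control edge lengths, and set it aside because SC improved on annealing in both respects. Since SC converges to the ground states (the global minima), the matter can be separated from the choice of algorithm: *how large can the edge-length ratio of a ground state be?*

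We know of no earlier study of this question. De Leeuw [4] proved that points with positive weight and dissimilarity do not coincide at a local minimum of stress, so the ratio is finite. Demaine et al. [5] proved that a ground state of a graph of diameter $\Delta$ has diameter $O(\Delta\ln\ln\Delta)$, and conjectured the bound $2\Delta$. Bakshi et al. [1] confine an approximate minimizer to a ball whose radius depends on the accuracy. For a single edge in an $n$-vertex graph, none of this improves the elementary bound $O(n)$, which follows from the fact that the ground state energy is at most $\binom n2$. The graph drawing literature on edge-length ratios, such as [2], concerns a different problem, namely the best ratio achievable without crossings.

### 1.2 Contributions of the paper

#### 1.2.1 Upper bounds

We prove that an equilibrium of the energy expands no distance by a factor greater than $2\sqrt n$ (Theorem 1). This holds for every $n$-point metric and in every dimension. The proof bounds the $\ell_1$ length of an electrical flow, a quantity familiar from oblivious routing [9,11]. For the conductances that occur here, the direct Cauchy–Schwarz estimate is of order $n$. We gain a square root through an identity that is specific to inverse-square conductances.

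We also prove that every equilibrium has diameter at most $2\sqrt2\,\Delta$ (Theorem 2). This establishes the linear growth conjectured in [5], although not the constant 2.

#### 1.2.2 Extremal graphs

Our main result (Theorem 3) concerns connected graphs with $n$ vertices and maximum degree at most $k$, where $3\le k<n$ and $n$ is large. In the plane, the largest edge-length ratio of a ground state is
$$\Theta\big(n^{3/2}(\ln k/\ln n)^2\big).$$
This is $\Theta(n^{3/2})$ for general graphs and $\Theta(n^{3/2}/\ln^2n)$ for graphs of maximum degree three. The order is the same for local minima. Hence global optimization gains only a constant factor over local optimization in the worst case.

The extremal graphs are trees with one additional edge. As in the hardness reduction of [5], heavy clusters of vertices serve as anchors. Here they create a potential whose minimizer jumps as a parameter varies, and a path that follows this minimizer must contain a long edge.

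### 1.3 Outline

Section 2 fixes the notation and bounds the shortest edge. Section 3 bounds the longest edge and the diameter. Section 4 constructs the extremal graphs, states the main result and relates it to SC. Section 5 lists what remains open.

## 2 The Kamada–Kawai energy

### 2.1 Fundamentals

Let $G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ vertices, and let $d_{ab}$ be the graph distance between $a$ and $b$. A *layout* $\varphi$ assigns a point $x_a$ of a Euclidean space to each vertex $a$. We write $r_{ab}=\|x_a-x_b\|$ and, if $r_{ab}>0$, $e_{ab}=(x_a-x_b)/r_{ab}$. Taking the ideal edge length as the unit, the energy is
$$U(\varphi)=\sum_{\{a,b\}}\Big(\frac{r_{ab}}{d_{ab}}-1\Big)^2,$$
where the sum runs over the 2-subsets of $\mathcal V$. Ground states exist because $U$ is continuous and coercive modulo translations. The *edge-length ratio* of $\varphi$ is $\max_{\mathcal E}r_{ab}/\min_{\mathcal E}r_{ab}$.

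For $a\in\mathcal V$ and $B\subseteq\mathcal V$, let
$$W_a^B(p)=\sum_{b\in B\setminus\{a\}}\Big(\frac{\|p-x_b\|}{d_{ab}}-1\Big)^2,\qquad W_a=W_a^{\mathcal V}.$$
We call $\varphi$ *locally optimal* if $x_a$ is a local minimum of $W_a$ for every $a$. All local and global minima of $U$ have this property.

We call $\varphi$ an *equilibrium* if it is injective and
$$\sum_{b\ne a}F_{ab}=0\quad\text{for all }a,\qquad F_{ab}:=\frac{x_a-x_b}{d_{ab}^2}-\frac{e_{ab}}{d_{ab}}.\tag{1}$$
The sum in (1) equals $\frac12\nabla W_a(x_a)$, and $F_{ba}=-F_{ab}$.

Propositions 1–3 and Theorems 1 and 2 use only that $d$ is a metric on $n$ points.

### 2.2 The shortest edge

The following is a quantitative form of de Leeuw's result [4].

**Proposition 1** *Every locally optimal layout is an equilibrium. In dimension at least two, it satisfies*
$$r_{ab}\ge\frac1{d_{ab}S_a}\quad(a\ne b),\qquad S_a:=\sum_{z\ne a}d_{az}^{-2}.\tag{2}$$

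*Proof* Suppose that $r_{ab}=0$ or that the dimension is at least two. Then there is a vector $y$ orthogonal to $x_a-x_b$ of any small length $t>0$. Up to a constant, $W_a(p)$ is $\sum_z\|p-x_z\|^2/d_{az}^2$ plus the concave terms $-2\|p-x_z\|/d_{az}$. Keeping only the concave term with $z=b$ gives
$$0\le W_a(x_a+y)+W_a(x_a-y)-2W_a(x_a)\le2t^2S_a-\frac4{d_{ab}}\Big(\sqrt{r_{ab}^2+t^2}-r_{ab}\Big).$$
Hence $d_{ab}S_a\big(\sqrt{r_{ab}^2+t^2}+r_{ab}\big)\ge2$, and $t\to0$ yields (2). In particular, the layout is injective in every dimension. Each $W_a$ is therefore differentiable at $x_a$, and (1) follows. □

For a graph we have $S_a\le n-1$, so (2) shows that no edge is shorter than $1/(n-1)$.

## 3 Expansion and diameter of equilibria

### 3.1 Basic idea

Regard $\mathcal V$ as a complete electrical network with conductances $d_{ab}^{-2}$. Its Dirichlet form is
$$Q(f,g)=\sum_{\{a,b\}}\frac{(f_a-f_b)(g_a-g_b)}{d_{ab}^2}.$$
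Fix $u\ne v$. Since $Q$ is positive definite modulo constants, there is a function $g$, unique up to an additive constant, such that
$$Q(f,g)=f_u-f_v\quad\text{for all }f:\mathcal V\to\mathbb R.\tag{3}$$
It is the potential of the unit current from $u$ to $v$.

Multiplying (1) by $g_a$ and summing over $a$ gives $\sum_{\{a,b\}}(g_a-g_b)F_{ab}=0$. Applying (3) to each coordinate of an equilibrium, we obtain
$$x_u-x_v=\sum_{\{a,b\}}\frac{g_a-g_b}{d_{ab}}\,e_{ab}.\tag{4}$$
It thus suffices to bound $\sum|g_a-g_b|/d_{ab}$, which does not depend on the layout.

### 3.2 The longest edge

We test (3) against a weighted copy of $g$, as one does for Caccioppoli's inequality. The weight is chosen so that the cross terms form a kernel of rank one, which can be cancelled by adding a constant to $g$.

**Proposition 2** *The potential defined by (3) satisfies*
$$\sum_{\{a,b\}}\frac{|g_a-g_b|}{d_{ab}}\le2\sqrt n\,d_{uv}.$$

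*Proof* Put
$$\delta=d_{uv},\qquad t_a=\min\{d_{au},d_{av}\}+\frac\delta2,\qquad S=\sum_{a\in\mathcal V}t_a^{-2}.$$
The triangle inequality gives
$$|t_a-t_b|\le d_{ab}\le t_a+t_b.\tag{5}$$

We first bound $R:=g_u-g_v=Q(g,g)>0$. For $z\ne u,v$, we have $d_{uz}^2+d_{vz}^2\le2t_z^2+\delta^2/2\le4t_z^2$. By Cauchy–Schwarz, the pairs $\{u,z\}$ and $\{v,z\}$ together contribute at least $R^2/(4t_z^2)$ to $Q(g,g)$. The pair $\{u,v\}$ contributes $R^2/\delta^2=R^2(t_u^{-2}+t_v^{-2})/8$. Hence $R\ge R^2S/8$, that is,
$$R\le8/S.\tag{6}$$

Now let
$$\kappa=\frac Sn,\qquad\gamma_a=\frac1{1+\kappa t_a^2},\qquad w_a=\gamma_at_a^2,$$
and normalize $g$ so that $\sum_a\gamma_ag_a=0$. Using $1-\kappa w_a=\gamma_a$ and comparing the coefficients of $g_a^2$, $g_b^2$ and $g_ag_b$, we find
$$\begin{aligned}&(g_a-g_b)(w_ag_a-w_bg_b)+d_{ab}^2\gamma_a\gamma_bg_ag_b-\kappa w_aw_b(g_a-g_b)^2\\&\qquad=\gamma_a\gamma_b\big(t_a^2g_a^2+t_b^2g_b^2-(t_a^2+t_b^2-d_{ab}^2)g_ag_b\big).\end{aligned}\tag{7}$$
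By (5), $|t_a^2+t_b^2-d_{ab}^2|\le2t_at_b$, so the right-hand side is non-negative. Moreover, the normalization gives
$$\sum_{\{a,b\}}\gamma_a\gamma_bg_ag_b=-\frac12\sum_a\gamma_a^2g_a^2\le0.$$
Divide (7) by $d_{ab}^2$ and sum over the pairs. Since $w_u=w_v\le\delta^2/4$, it follows from (3) and (6) that
$$\kappa\sum_{\{a,b\}}w_aw_b\frac{(g_a-g_b)^2}{d_{ab}^2}\le Q(wg,g)=w_uR\le\frac{2\delta^2}S.$$

Finally, $\sum_a1/w_a=S+\kappa n=2S$, and so $\sum_{\{a,b\}}1/(w_aw_b)\le2S^2$. Cauchy–Schwarz yields
$$\Big(\sum_{\{a,b\}}\frac{|g_a-g_b|}{d_{ab}}\Big)^2\le\frac{2\delta^2}{\kappa S}\cdot2S^2=4n\delta^2.\qquad\square$$

Together with (4), this proves our first theorem.

**Theorem 1** *In any dimension, every equilibrium satisfies $r_{uv}\le2\sqrt n\,d_{uv}$ for all $u,v\in\mathcal V$.*

*Remark 1* The argument uses only that $e_{ab}=-e_{ba}$ and $\|e_{ab}\|\le1$. A full step of stress majorization [6] solves (1) with the vectors $e_{ab}$ taken from the previous layout. The bound of Theorem 1 therefore holds after every such step, whatever the initialization.

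### 3.3 The diameter

Section 4 requires a diameter bound for a set of vertices subject to outside forces. The proof uses the Stieltjes transform, in the way that is customary for logarithmic gases (see, for instance, [7]).

**Proposition 3** *Let $\varphi$ be an equilibrium and let $A$ be a set of $M\ge2$ vertices. Assume that $d_{ab}\le\delta$ for all $a,b\in A$, and that $\|\sum_{b\notin A}F_{ab}\|\le K$ for all $a\in A$. Then every point of $\varphi(A)$ is within distance*
$$\sqrt2\,\delta+\frac{2K\delta^2}M$$
*of the centroid of $\varphi(A)$.*

*Proof* Put the centroid at the origin, fix a unit vector $\theta$, and let $\xi_a=\langle x_a,\theta\rangle$. For $z>\max_A\xi_a$, define
$$f_a=\frac1{z-\xi_a},\qquad\Gamma(z)=\frac1M\sum_{a\in A}f_a.$$
If $a,b\in A$ and $y=\xi_a-\xi_b>0$, the inequality of arithmetic and geometric means gives
$$\langle F_{ab},\theta\rangle\ge\frac y{d_{ab}^2}-\frac1{d_{ab}}\ge\frac y{2d_{ab}^2}-\frac1{2y}\ge\frac y{2\delta^2}-\frac1{2y}.$$
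Since $f_a-f_b=yf_af_b$, we deduce that
$$(f_a-f_b)\langle F_{ab},\theta\rangle\ge\frac{(f_a-f_b)(\xi_a-\xi_b)}{2\delta^2}-\frac{f_af_b}2.$$
This inequality is symmetric in $a$ and $b$, and it also holds when $\xi_a=\xi_b$.

Sum it over the 2-subsets of $A$. By (1), the left-hand sides add up to at most $KM\Gamma$. On the right, $\sum(f_a-f_b)(\xi_a-\xi_b)=M^2(z\Gamma-1)$ and $\sum f_af_b\le M^2\Gamma^2/2$. Rearranging gives
$$z\le\frac1\Gamma+\frac{\delta^2\Gamma}2+\frac{2K\delta^2}M.$$
As $z$ increases from $\max_A\xi_a$ to $+\infty$, $\Gamma(z)$ decreases continuously from $+\infty$ to $0$. Choosing $z$ with $\Gamma(z)=\sqrt2/\delta$ shows that $\max_A\xi_a<\sqrt2\,\delta+2K\delta^2/M$. Since $\theta$ is arbitrary, the claim follows. □

Taking $A=\mathcal V$ and $K=0$ gives the following.

**Theorem 2** *In any dimension, every equilibrium lies within distance $\sqrt2\operatorname{diam}(G)$ of its centroid. In particular, every ground state has diameter at most $2\sqrt2\operatorname{diam}(G)$.*

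## 4 Graphs with unbalanced ground states

From now on, layouts are in $\mathbb R^2$. We use one configuration, three heavy clusters forming an equilateral triangle, at two scales. At the large scale it tears a path apart. At the small scale it presses two adjacent vertices together.

### 4.1 Specification of the graphs

Let $3\le k<n$ and $\omega=\ln n/\ln k$. Given a small constant $\eta>0$ and a large integer $m$, put
$$h=\Big\lceil\frac{\ln m}{\ln(k-1)}\Big\rceil,\qquad s=\Big\lceil\frac h\eta\Big\rceil,\qquad D=\lfloor\eta\sqrt m\rfloor.$$
A *crown* is a rooted tree with $m$ vertices and height at most $h$, in which every vertex has at most $k-1$ children. A *junction* is a path on four vertices. The graph $G$ is built in three steps.

1. Connect each of the first three vertices of a junction to the root of its own crown by a *short leg*, which is a path of length $s$. Attach two leaves, the *twins*, to the fourth vertex. Call this tree $H$. Its *port* is the vertex that precedes the root on the first short leg.
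2. Take three copies $H_1,H_2,H_3$ of $H$ and a new junction. For $i=1,2,3$, connect the $i$th vertex of this junction to the port of $H_i$ by a *long leg* of length $D$. To the fourth vertex, attach a pendant path, the *free leg*, of length $D'\in[D,2D]$.
3. Add an edge between the twins $u,v$ of $H_1$.

The maximum degree is at most $k$, and there are $9m+9s+3D+D'+10$ vertices. Increasing $m$ by one increases $9m+9s+4D$ by $O(1/\eta)$. So for every large $n$ we can choose $m$ and $D'$ to obtain exactly $n$ vertices. Then $m\sim n/9$ and $h\le3\omega$.

Throughout Sects. 4.1–4.4, the constants in $O(\cdot)$ are absolute; in particular, they do not depend on $\eta$, $m$ or $k$. We take $\eta$ sufficiently small, and then $m$ sufficiently large in terms of $\eta$. Since $s=O(\eta^{-1}\ln m)$, we may assume that $s^2\le\eta D$. We also have $D^2\le\eta^2m$.

Let $\varphi$ be any ground state of $G$. As $\operatorname{diam}(G)\le4D$, Theorem 2 shows that $\varphi$ has diameter $O(D)$.

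Call a vertex *light* if it belongs to no crown. The light vertices are covered by $O(1)$ paths of the tree in step 2. Hence there are $O(D)$ of them, and only $O(1)$ lie at any given distance from a given vertex.

On a convex set within distance $O(D)$ of the layout, $W_a^B$ has Lipschitz constant $O\big(D\sum_{b\in B\setminus\{a\}}d_{ab}^{-2}\big)$. On such a set, we therefore have the following estimates.

- **(E1)** If $B$ consists of light vertices, then $W_a^B$ is $O(D)$-Lipschitz and $0\le W_a^B=O(D^2)$.
- **(E2)** If $B$ avoids the crowns of $H_1$, and $a$ is at graph distance at least $D/2$ from the other crowns, then $W_a^B$ is $O(m/D)$-Lipschitz.

### 4.2 Three heavy clusters

Let $\alpha_1,\alpha_2,\alpha_3$ be unit vectors with sum zero.

**Proposition 4** *Let $T>0$, and let $A_1,A_2,A_3$ be disjoint sets of $M\ge2$ vertices each, with union $A$. Assume that*

**(H1)** *$d_{ab}=O(\eta T)$ within each $A_i$, and $d_{ab}=\sqrt3\,T+O(\eta T)$ between different $A_i$;*

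**(H2)** *for every $a\in A$, the function $W_a^{\mathcal V\setminus A}$ is $O(\eta M/T)$-Lipschitz on the disc of radius $10T$ about $x_a$.*

*Then, after an isometry of the plane, the ground state $\varphi$ satisfies*
$$x_a=T\alpha_i+O(\sqrt\eta\,T)\quad\text{for all }a\in A_i,\ i=1,2,3.\tag{8}$$

*Proof* Apply Proposition 3 to $A$, with $\delta=2T$ and $K=O(\eta M/T)$. It shows that $\varphi(A)$ lies within $3T$ of its centroid $\bar y$. Consequently, $\|F_{ab}\|=O(1/T)$ between different $A_i$. Apply Proposition 3 again to $A_i$, with $\delta=O(\eta T)$ and $K=O(M/T)$. It shows that $\varphi(A_i)$ lies within $O(\eta T)$ of its centroid $y_i$.

Translate each $\varphi(A_i)$ so that its centroid becomes $\bar y+T\alpha_i$. No vertex moves by more than $4T$. The energy within each $A_i$ is unchanged. By (H2), the energy between $A$ and its complement changes by $O(\eta M^2)$. The energy between $A_i$ and $A_j$ changes from
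$$M^2\Big(\Big(\frac{\|y_i-y_j\|}{\sqrt3\,T}-1\Big)^2+O(\eta)\Big)$$
to $O(\eta^2M^2)$. The total cannot decrease, so $\|y_i-y_j\|=\sqrt3\,T(1+O(\sqrt\eta))$ for all $i\ne j$. This implies (8). □

In the situation of Proposition 4, suppose that a vertex $z$ satisfies $d_{za}=\tau T+O(\eta T)$ for all $a\in A$, where $\sqrt3/2\le\tau\le\sqrt3$. Then, for $\|p\|=O(1)$,
$$W_z^A(Tp)=M\Big(\frac{\Phi_\tau(p)}{\tau^2}+O(\sqrt\eta)\Big),\qquad\Phi_\tau(p):=\sum_{i=1}^3\big(\|p-\alpha_i\|-\tau\big)^2.\tag{9}$$
The next proposition shows that the minimizer of $\Phi_\tau$ leaves the origin by a jump as $\tau$ increases.

**Proposition 5** *Let $\Psi_\tau(p)=\Phi_\tau(p)-\min\{\Phi_\tau(0),\Phi_\tau(-\alpha_1)\}$.*

(i) *For $\tau=\sqrt3/2$ and all $p$, we have $\Psi_\tau(p)=\Phi_\tau(p)-\Phi_\tau(0)\ge\|p\|^2/3$.*

(ii) *For $\|p\|\le1/8$, we have $\Psi_\tau(p)\ge\|p\|^2/4$ if $0<\tau\le8/5$, and $\Psi_\tau(p)\ge1/5$ if $8/5\le\tau\le\sqrt3$.*

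*Proof* Let $N(p)=\sum_i\|p-\alpha_i\|-3$. Since $\sum_i\|p-\alpha_i\|^2=3\|p\|^2+3$, we have
$$\Phi_\tau(p)-\Phi_\tau(0)=3\|p\|^2-2\tau N(p).$$
As $N(-\alpha_1)=1$, this gives $\Phi_\tau(-\alpha_1)-\Phi_\tau(0)=3-2\tau$. The inequality $r\le(1+r^2)/2$ yields $N(p)\le\frac32\|p\|^2$, and (i) follows.

Now let $\|p\|\le1/8$ and $q_i=\langle p,\alpha_i\rangle$. Then
$$\|p-\alpha_i\|-(1-q_i)=\frac{\|p\|^2-q_i^2}{\|p-\alpha_i\|+1-q_i}\le\frac47\big(\|p\|^2-q_i^2\big).$$
Since $\sum q_i=0$ and $\sum q_i^2=\frac32\|p\|^2$, we get $N(p)\le\frac67\|p\|^2$. Hence
$$\Phi_\tau(p)-\Phi_\tau(0)\ge3\Big(1-\frac{4\tau}7\Big)\|p\|^2.$$
The right-hand side is at least $\|p\|^2/4$ for $\tau\le8/5$, and it is non-negative for $\tau\le\sqrt3$. Finally, $\Phi_\tau(0)-\Phi_\tau(-\alpha_1)\ge1/5$ for $\tau\ge8/5$. □

### 4.3 A long edge

**Proposition 6** *Every ground state of $G$ has an edge of length at least $D/14$.*

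*Proof* Let $A_i$ be the vertex set of $H_i$, and let $T=2D/\sqrt3$. Assumption (H1) holds because $s\le\eta D$. Assumption (H2) follows from (E1), because $D^2\le\eta^2m$. We may thus assume (8).

For $0\le j\le D$, let $z_j$ be the vertex of the free leg at distance $j$ from the junction. Put $p_j=x_{z_j}/T$, so that $\|p_j\|=O(1)$. Formula (9) applies to $z_j$ with $\tau_j=(D+j)/T$, which runs from $\sqrt3/2$ to $\sqrt3$.

Moving $z_j$ to $0$ or to $-T\alpha_1$ cannot lower the energy. By (E1), such a move changes $W_{z_j}^{\mathcal V\setminus A}$ by $O(D^2)=O(\eta^2M)$. Therefore
$$\Psi_{\tau_j}(p_j)\le O(\sqrt\eta)\quad\text{for all }j.$$
For small $\eta$, Proposition 5 shows that $\|p_0\|<1/16$, that $\|p_D\|>1/8$, and that no $\|p_j\|$ belongs to $[1/16,1/8]$. Some edge $\{z_j,z_{j+1}\}$ thus has length at least $T/16\ge D/14$. □

This proof does not use the edge $\{u,v\}$, so it also applies to the tree obtained in step 2. It shows as well, by (8), that $\varphi(H_2)$ and $\varphi(H_3)$ are at distance at least $D$ from $\varphi(H_1)$.

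### 4.4 A short edge

We now let $A_1,A_2,A_3$ be the three crowns of $H_1$, and we put $M=m$ and $T=2s/\sqrt3$. Assumption (H1) holds because $h\le\eta s$. Assumption (H2) follows from (E2), because $s\le\eta D$. We may thus assume (8) at this scale.

Proposition 3, applied to $H_1$ with $\delta=3s$ and $K=O(m/D)$, shows that $x_u$ and $x_v$ are $O(T)$. Formula (9) applies to both twins with $\tau=\sqrt3/2$. By (E2), moving a twin to the origin changes its interaction with $\mathcal V\setminus A$ by $O(Tm/D)=O(\eta m)$. Proposition 5(i) then gives
$$\|x_u\|,\ \|x_v\|=O(\varepsilon T),\qquad\varepsilon:=\eta^{1/4}.\tag{10}$$

For $z\ne u,v$, write $d_z=d_{uz}=d_{vz}$. Call a vertex $z\notin A\cup\{u,v\}$ *close* if $\min\{r_{uz},r_{vz}\}\le1$. Close vertices could help to push the twins apart, so we first bound their total influence.

**Proposition 7** *The sum of $1/d_z$ over the close vertices is $O(\ln(1/\eta))$.*

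*Proof* Let $z$ be close. By the last observation in Sect. 4.3, $z$ is light. By (10) and $s\ge1/\eta$, we have $\|x_z\|=O(\varepsilon T)$. The light vertices with $d_z=O(1)$, with $\eta s\le d_z\le20s$, or with $\eta D\le d_z\le4D$ contribute $O(\ln(1/\eta))$ in total. It remains to treat two ranges.

*Case 1: $20s\le d_z\le\eta D$.* For $a\in A$, we have $|d_{za}-d_z|\le d_{ua}\le2s$, and hence $d_{za}\ge18s$. Both $\|x_a\|$ and $\|x_z\|$ are at most $3s/2$, so each term of $W_z^A(x_z)$ is at least $(5/6)^2$. At a point $p$ with $\|p\|=d_z$, each term is at most $(4/18)^2$. Moving $z$ to $p$ therefore lowers $W_z^A$ by at least $m$. By (E2), it changes $W_z^{\mathcal V\setminus A}$ by only $O(\eta m)$. This contradicts optimality, so this case does not occur.

*Case 2: $d_z\le\eta s$.* We show that $d_z=O(1)$. This is clear on the junction of $H_1$, so assume that $z$ lies on the short leg leading to $A_i$. By symmetry between the twins, assume that $r_{uz}\le1$. For $a\in A$, let
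$$f_a(p,t)=\frac{p-x_a}{t^2}-\frac{p-x_a}{t\,\|p-x_a\|}.$$
The equilibrium equations at $z$ and $u$, together with (E2), give
$$\sum_{a\in A}\big(f_a(x_z,d_{za})-f_a(x_u,d_{ua})\big)=O(m/D)=O(m/s^2).\tag{11}$$

Let $a\in A_l$. On the segment from $(x_u,d_{ua})$ to $(x_z,d_{za})$, we have $t=s(1+O(\eta))$ and $p-x_a=-T(\alpha_l+O(\varepsilon))$. On this segment, therefore,
$$\partial_pf_a=O(s^{-2}),\qquad\partial_tf_a=s^{-2}\big(\mu\alpha_l+O(\varepsilon)\big),\qquad\mu:=\frac4{\sqrt3}-1>1.$$
The difference $d_{za}-d_{ua}$ equals $-d_z$ if $l=i$, and $d_z+O(1)$ otherwise. Since $\sum_{l\ne i}\alpha_l=-\alpha_i$, the left-hand side of (11) is
$$\frac m{s^2}\big(-2\mu d_z\alpha_i+O(1+\varepsilon d_z)\big).$$
For small $\eta$, this forces $d_z=O(1)$. □

**Proposition 8** *In every ground state of $G$, we have $r_{uv}=O\big(s^2\ln(1/\eta)/m\big)$.*

*Proof* Subtracting the equilibrium equations at $u$ and $v$ gives
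$$\Big(2+\sum_{z\ne u,v}d_z^{-2}\Big)(x_u-x_v)=2e_{uv}+\sum_{z\ne u,v}\frac{e_{uz}-e_{vz}}{d_z}.\tag{12}$$
The norm of the left-hand side is at least $(1-O(\eta))\,3m\,r_{uv}/s^2$. For the right-hand side, we use
$$\|e_{uz}-e_{vz}\|^2=\frac{r_{uv}^2-(r_{uz}-r_{vz})^2}{r_{uz}r_{vz}},$$
which gives $\|e_{uz}-e_{vz}\|\le r_{uv}/\min\{r_{uz},r_{vz}\}$. We split the sum into three parts.

1. For $z\in A$, (8) and (10) show that $r_{uz}$ and $r_{vz}$ equal $T(1+O(\varepsilon))$. These vertices contribute at most $\big(\sqrt3/2+O(\varepsilon)\big)\,3m\,r_{uv}/s^2$.
2. The close vertices contribute $O(\ln(1/\eta))$, by Proposition 7 and $\|e_{uz}-e_{vz}\|\le2$.
3. Every other vertex contributes at most $r_{uv}/d_z$. The total is $O(D+m/D)\,r_{uv}=O(\eta m/s^2)\,r_{uv}$.

It follows from (12) that
$$\Big(1-\frac{\sqrt3}2-O(\varepsilon)\Big)\frac{3m}{s^2}\,r_{uv}\le O(\ln(1/\eta)).$$
The first factor exceeds $1/10$ for small $\eta$. □

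### 4.5 Main result

**Theorem 3** *There are absolute constants $c,C>0$ and $n_0$ with the following properties. Let $3\le k<n$ and $\omega=\ln n/\ln k$, and consider the connected graphs with $n$ vertices and maximum degree at most $k$.*

(i) *In every locally optimal layout in $\mathbb R^2$ of such a graph, all edge lengths lie in $[\,c\,\omega^2/n,\ 2\sqrt n\,]$.*

(ii) *If $n\ge n_0$, one such graph, a tree plus one edge, has in every ground state in $\mathbb R^2$ an edge of length at least $c\sqrt n$ and an edge of length at most $C\omega^2/n$.*

*Consequently, the largest edge-length ratio is $\Theta(n^{3/2}/\omega^2)$, uniformly in $k$, both over ground states and over locally optimal layouts.*

*Proof* At most $2k^{\omega/2}=2\sqrt n$ vertices lie within distance $\omega/2$ of a vertex $a$. Hence $S_a\le2\sqrt n+4n/\omega^2=O(n/\omega^2)$, and (i) follows from Proposition 1 and Theorem 1.

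For (ii), fix $\eta$ small enough for Propositions 4–8. Then $m$ is of order $n$, $D$ is of order $\sqrt n$, and $s$ is at most a constant times $\omega$. Propositions 6 and 8 give the two edges. □

*Remark 2* In [10], vertices are placed on the lattice $\{1,\dots,L\}^2$ and the ideal edge length is $\lambda$, so the energy is $\lambda^2U(\varphi/\lambda)$. Fix the graph of Theorem 3(ii), and let $\lambda\to\infty$ with $L\ge3\lambda\operatorname{diam}(G)$. By Theorem 2, a ground state of $U$, scaled by $\lambda$ and rounded, eventually fits in the lattice. The lattice minimum of $U(\varphi/\lambda)$ therefore tends to $\min U$. By coercivity, the rescaled lattice ground states approach the ground states of $U$, up to translation. For large $\lambda$, they all have an edge of length at least $\frac c2\lambda\sqrt n$ and an edge of length at most $2C\lambda\omega^2/n$.

Under its assumptions on the communication scheme and the cooling sequence, Theorem 2 in [10] shows that SC ends in a lattice ground state with probability tending to one. On these instances, that guarantee leads to drawings whose edge-length ratio is of the worst possible order.

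## 5 Conclusion

The Kamada–Kawai energy does control edge lengths, but only within polynomial bounds. In the plane, the extreme lengths are of order $1/n$ and $\sqrt n$. Both can occur together in every ground state of a tree with one additional edge, and bounding the degree improves the ratio only by a factor of order $\ln^2n$. Our examples are very large, so they do not conflict with the experiments in [3,10]. They show that the balanced edges observed there are not guaranteed by accurate minimization.

Three questions remain open. First, the longest edge of a tree can be of order $\sqrt n$, but our short edge uses a triangle, and we do not know the worst ratio for trees. Second, we do not know whether the constant $2\sqrt2$ in Theorem 2 can be lowered to the conjectured value 2 for ground states. Third, the experiments in [10] use a frame of side about $\lambda\operatorname{diam}(G)$. This is narrower than the frame in Remark 2 and may act as an additional constraint, whose effect we have not analyzed.
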